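\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{The $A$-Cryptic I-Projection by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conformal test martingale sees its data only through a conformity function $A$, so it cannot separate a distribution $P$ from the class $[P]_A$ of distributions with the same score law. Hallberg Szabadv\'ary showed that $[P]_A$ has exactly one element nearest in KL divergence to a target $T$, provided the score laws have finite divergence. We prove this theorem by a single application of $\log x\le x-1$. Applied to the square root of a density ratio, it bounds the excess divergence of any competitor below by the integral of a square, which gives minimality and uniqueness in the same line. The proof needs no chain rule, no Jensen or data-processing inequality, no Pythagorean identity and no analysis of equality cases, and it works on any measurable space. It shortens Csisz\'ar's verification argument by merging it with the classical computation that compares KL divergence with Hellinger distance.
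\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal test martingales (CTMs) test exchangeability by betting against conformal p-values \citep{vovk2003,vovk2022}. With a fixed conformity function $A$, the p-values depend on the observations only through their scores. For independent observations, a change of distribution that keeps the score law fixed therefore goes unnoticed \citep{hs2026a}. The main theorem of \citet[Theorem~3]{hs2026b} identifies the unique such distribution nearest to a given target, the \emph{$A$-cryptic I-projection}. Its proof disintegrates every competitor along $A$, invokes the chain rule for KL divergence, and applies the information inequality, with its equality case, on each fibre.

The same minimiser is known under other names. It is Jeffrey's update, whose optimality for $f$-divergences was shown by \citet{diaconis1982}, and it is the solution of data-consistent inversion. In the latter setting, \citet[Lemma~3.1]{jiang2026} prove minimality by Jensen's inequality on the fibres, and \citet[Theorem~3.1]{basu2026} use a chain rule. The theorem can also be read as the equality case of the data-processing inequality, whose gap is studied by \citet{sayer2026}. The simplest earlier proof we know is the verification argument of \citet[Section~3]{csiszar1975}, specialised to one marginal constraint. It observes that the log-density of the candidate has the same mean under all feasible distributions, derives a Pythagorean identity, and concludes from the information inequality and its equality case.

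\textbf{Contributions.} We keep Csisz\'ar's first observation and replace the remaining steps by one line. The square-root device in that line comes from the textbook proof that KL divergence dominates squared Hellinger distance \citep[Lemma~2.4]{tsybakov2009}. Our contribution is only to combine the two.
\begin{enumerate}
    \item We prove existence, uniqueness and the disintegration formula directly from the definitions, under the original hypothesis (Section~\ref{sec:iprojection}).
    \item We illustrate the one estimate used (Section~\ref{sec:example}) and list the steps of Csisz\'ar's argument that it removes (Section~\ref{sec:discussion}).
\end{enumerate}

\section{Background}\label{sec:background}

Let $\ZZ$ be any measurable space and let $A\colon\ZZ\to\RR$ be measurable. The \emph{score law} of a probability measure $Q$ on $\ZZ$ is $Q_S=Q\circ A^{-1}$. Thus
\begin{equation}\label{eq:push}
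    \int_{\ZZ} h(A)\,dQ=\int_{\RR} h\,dQ_S
\end{equation}
for every measurable $h$ that is non-negative or $Q_S$-integrable.

Densities take values in $[0,\infty)$. If $Q$ has a density $f$ with respect to $T$, then $\KL(Q\|T)=\int\log f\,dQ$; otherwise $\KL(Q\|T)=\infty$. The negative part of $\log f$ is always $Q$-integrable, since $x\log x$ is bounded below. Hence $\KL(Q\|T)<\infty$ says exactly that $f$ exists and $\log f\in L^1(Q)$.

\begin{definition}[$A$-equivalence class]
For a probability measure $P$ on $\ZZ$, write $[P]_A$ for the set of probability measures $Q$ with $Q_S=P_S$.
\end{definition}

\begin{definition}[Disintegration]\label{def:disintegration}
A \emph{disintegration of $T$ along $A$} is a probability kernel $\{T_\alpha\}$ from $\RR$ to $\ZZ$ such that $T=\int T_\alpha\,dT_S(\alpha)$ and $T_\alpha(A=\alpha)=1$ for $T_S$-almost every $\alpha$.
\end{definition}

\section{The $A$-Cryptic I-Projection}\label{sec:iprojection}

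Fix probability measures $P$ and $T$ on $\ZZ$. When $\ZZ$ is standard Borel, the following is Theorem~3 of \citet{hs2026b}.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Suppose that $\KL(P_S\|T_S)<\infty$. Then $Q\mapsto\KL(Q\|T)$ has exactly one minimiser $Q^*$ on $[P]_A$, and the minimum equals $\KL(P_S\|T_S)$. For every disintegration $\{T_\alpha\}$ of $T$ along $A$ and every event $E$,
\begin{equation}\label{eq:mixture}
    Q^*(E)=\int_{\RR}T_\alpha(E)\,dP_S(\alpha).
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\KL(P_S\|T_S)$, $w=dP_S/dT_S$ and $g=w\circ A$, and define $dQ^*=g\,dT$. By \eqref{eq:push}, $Q^*(A\in B)=\int_B w\,dT_S=P_S(B)$ for every Borel set $B$, so $Q^*\in[P]_A$. The hypothesis says that $\log w\in L^1(P_S)$, so \eqref{eq:push} also gives
\begin{equation}\label{eq:constant}
    \log g\in L^1(Q)\quad\text{and}\quad\int\log g\,dQ=m
    \qquad\text{for all }Q\in[P]_A.
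\end{equation}
In particular, $\KL(Q^*\|T)=m$.

Let $Q\in[P]_A$ have $\KL(Q\|T)<\infty$, and let $f=dQ/dT$. Both $\log f$ and $\log g$ are $Q$-integrable, so $f,g>0$ holds $Q$-almost surely. Using \eqref{eq:constant}, then $-\log x\ge 1-x$ with $dQ=f\,dT$, and then $\int f\,dT=\int g\,dT=1$, we obtain
\begin{equation}\label{eq:square}
\begin{aligned}
    \KL(Q\|T)-m&=-2\int\log\sqrt{g/f}\,dQ\\
    &\ge 2-2\int\sqrt{fg}\,dT=\int\bigl(\sqrt f-\sqrt g\bigr)^2\,dT.
\end{aligned}
\end{equation}
The last integral is positive unless $Q=Q^*$. So $Q^*$ is the unique minimiser.

Finally, for $T_S$-almost every $\alpha$, the function $g$ is $T_\alpha$-almost surely equal to the constant $w(\alpha)$. Therefore
\[
    Q^*(E)=\int_{\RR}\int_E g\,dT_\alpha\,dT_S(\alpha)
    =\int_{\RR}T_\alpha(E)\,w(\alpha)\,dT_S(\alpha)
    =\int_{\RR}T_\alpha(E)\,dP_S(\alpha).\qedhere
\]
\end{proof}

The minimiser is constructed and shown to be unique without any disintegration. On a standard Borel space a disintegration always exists, so \eqref{eq:mixture} always applies there; Appendix~\ref{app:proofs} recalls the textbook construction for completeness.

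Since $Q^*$ was defined by reweighting $T$, the density formula of \citet[Theorem~4]{hs2026b} only requires writing out $w$ (see Appendix~\ref{app:proofs}).

\begin{theorem}[Density]\label{thm:density}
In the setting of Theorem~\ref{thm:main}, let $T$ have density $t$ with respect to a $\sigma$-finite measure $\nu$. Let $P_S$ and $T_S$ have densities $p_S$ and $t_S$ with respect to a common $\sigma$-finite measure. Then
\[
    \frac{dQ^*}{d\nu}(z)=t(z)\,\frac{p_S(A(z))}{t_S(A(z))},
\]
where the ratio is read as $0$ if its denominator vanishes.
\end{theorem}

\textbf{Pythagorean identity.} Although the proof above does not pass through it, the identity
\begin{equation}\label{eq:pythagoras}
    \KL(Q\|T)=\KL(Q\|Q^*)+\KL(Q^*\|T),\qquad Q\in[P]_A,
\end{equation}
follows from \eqref{eq:constant} by Csisz\'ar's argument, with infinite values allowed (Appendix~\ref{app:proofs}). The choice $Q=P$ gives the cryptic and detectable components of \citet{hs2026b}.

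\begin{remark}[The square root as an e-variable]
Under a competitor $Q$, both $g/f$ and $\sqrt{g/f}$ are e-variables: they are non-negative with mean at most one. The mean of $g/f$ equals one whenever $Q^*\ll Q$, so applying $-\log x\ge1-x$ to it then gives only the lower bound zero. The mean of $\sqrt{g/f}$ is strictly below one for every $Q\ne Q^*$. This is why \eqref{eq:square} settles uniqueness as well.
\end{remark}

\section{Example: Cryptic Shifts on the Unit Square}\label{sec:example}

Let $T$ be uniform on $\ZZ=(0,1)^2$ and let $A(x,y)=x$. Let $P_S$ have a Lebesgue density $w$ on $(0,1)$ with $\int w\log w<\infty$; it may be unbounded and may vanish on a set of positive measure. The projection has density $g(x,y)=w(x)$. For $0<c<1$, the density
\[
    f_c(x,y)=c^{-1}\,w(x)\,\mathbf{1}\{y<c\}
\]
defines another element $Q_c$ of $[P]_A$, for which \eqref{eq:square} reads $-\log c\ge 2-2\sqrt c$. The ratio of the two sides tends to one as $c\uparrow1$, so the constant in \eqref{eq:square} cannot be improved.

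Here $\int(g/f_c)\,dQ_c=c<1$, because $Q^*$ has mass where $f_c$ vanishes. A proof based on $g/f$ has to account for this missing mass. In \eqref{eq:square} nothing is lost, since $\sqrt{fg}$ vanishes wherever $f$ does.

\section{Discussion}\label{sec:discussion}

The constraint enters the comparison with a competitor only through the mean of the single function $\log g$. Once that mean is known, completing a square finishes the proof.

\textbf{Fibrewise proofs.} The arguments of \citet{hs2026b}, \citet{jiang2026} and \citet{basu2026} optimise on each level set of $A$ and then integrate. They need the disintegration theorem, together with a chain rule or Jensen's inequality, before two divergences can be compared. None of these is used in \eqref{eq:square}, which is also why $\ZZ$ can be arbitrary.

\textbf{Csisz\'ar's proof.} The verification argument shares the first paragraph of our proof. Carried down to the same scalar inequality, it continues as follows:
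\begin{enumerate}
    \item show that $Q\ll Q^*$ and compute $dQ/dQ^*$;
    \item identify the excess divergence as $\KL(Q\|Q^*)$;
    \item prove that this is non-negative, using $\log x\le x-1$ and the bound $\int(g/f)\,dQ=Q^*(f>0)\le1$;
    \item determine when equality holds in the preceding step, and deduce $Q=Q^*$.
\end{enumerate}
Display \eqref{eq:square} is about as long as the third step alone and replaces all four. It contains one inequality, whose equality case is never needed.

\textbf{Limitations.} The gain over Csisz\'ar's argument is much smaller than the gain over the fibrewise proofs. It concerns proofs written out in full: a reader who takes the information inequality and its equality case as given will find the two about equally short. The bound \eqref{eq:square} is not a new inequality, as it also follows from \eqref{eq:pythagoras} and \citet[Lemma~2.4]{tsybakov2009}. The computation is specific to KL divergence, whereas the convexity arguments cover other $f$-divergences too.

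\appendix
\section{Proofs of the Supplementary Statements}\label{app:proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}. We first recall why the kernel in \eqref{eq:mixture} exists in the original setting. The construction is the classical one for conditional distributions \citep[Chapter~6]{kallenberg2002}.

\begin{lemma}[Existence of a disintegration]
If $\ZZ$ is standard Borel, that is, measurably isomorphic to a Borel subset of $\RR$, then $T$ has a disintegration along $A$.
\end{lemma}

\begin{proof}
Regard $\ZZ$ as a Borel subset of $\RR$. For rational $r$, let $F_r$ be a Radon--Nikodym density of $B\mapsto T(z\le r,\ A(z)\in B)$ with respect to $T_S$. Comparison of integrals and monotone convergence show that, for $\alpha$ outside one $T_S$-null set, $r\mapsto F_r(\alpha)$ is non-decreasing and right-continuous on the rationals, with limits $0$ at $-\infty$ and $1$ at $+\infty$. It then extends to the distribution function of a probability measure $T_\alpha$ on $\RR$. On the null set put $T_\alpha=T$. By the $\pi$--$\lambda$ theorem, for all Borel sets $E$ and $B$, the map $\alpha\mapsto T_\alpha(E)$ is measurable and
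\[
    T\bigl(E\cap A^{-1}(B)\bigr)=\int_B T_\alpha(E)\,dT_S(\alpha).
\]
Take $E=A^{-1}(B)$, with $B$ ranging over the open intervals with rational endpoints. For almost every $\alpha$ we get $T_\alpha(A^{-1}(B))=1$ for all such $B$ containing $\alpha$. Intersecting these countably many sets gives $T_\alpha(A^{-1}\{\alpha\})=1$, and in particular $T_\alpha(\ZZ)=1$. Reset $T_\alpha=T$ for the remaining $\alpha$. The choice $B=\RR$ gives $T=\int T_\alpha\,dT_S(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
The set $\{t_S=0\}$ is $T_S$-null, hence $P_S$-null. With the stated convention, every Borel set $B$ therefore satisfies
\[
    \int_B\frac{p_S}{t_S}\,dT_S=P_S\bigl(B\cap\{t_S>0\}\bigr)=P_S(B).
\]
So we may take $w=p_S/t_S$ in the proof of Theorem~\ref{thm:main}, and $dQ^*=w(A)\,t\,d\nu$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:pythagoras}]
Let $Q\in[P]_A$. If $Q$ has a density $h$ with respect to $Q^*$, then it has density $hg$ with respect to $T$. Integrating $\log(hg)=\log h+\log g$ against $Q$ and using \eqref{eq:constant} gives \eqref{eq:pythagoras}.

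Otherwise $Q$ has no density with respect to $T$ either. Indeed, $Q(g=0)=0$ by \eqref{eq:constant}, so a density $f$ with respect to $T$ would yield the density $(f/g)\mathbf{1}\{g>0\}$ with respect to $Q^*$. Both sides of \eqref{eq:pythagoras} are then infinite.
\end{proof}

\end{document}
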